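# A Fourier Proof of the Uniform in Bandwidth Central Limit Theorem for Integral Functionals of the Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the theorem of Giné and Mason on the uniform in bandwidth asymptotic normality of Levit's estimator. Fourth moments of the empirical characteristic function replace the theory of U-processes. The conclusion is obtained over a wider range of bandwidths.

*key words:* empirical characteristic function, kernel density estimator, uniform in bandwidth

*running headline:* A Fourier proof for integral functionals

## 1 Introduction

Let $F$ be a distribution function on $\mathbb R$ with $r\ge1$ derivatives and density $f$. We shall be concerned with the estimation of

$$T(F)=\int_{\mathbb R}\varphi\big(x,F(x),F^{(1)}(x),\dots,F^{(r)}(x)\big)\,dF(x).\tag{1}$$

Familiar examples are $\int f^2$ and, after an integration by parts, $\int (f')^2$. Levit (1978) estimated $T(F)$ by substituting kernel estimators for the derivatives and averaging over the sample. Giné & Mason (2008, Theorem 1) showed that his estimator is asymptotically linear, and hence obeys a central limit theorem [clt], uniformly in the bandwidths. This is what allows the bandwidths to be chosen from the data.

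Their proof makes four uses of the moment bounds of Giné & Mason (2007a,b) for U-processes indexed by classes of VC type. It also requires the VC property for three classes of functions, partly through results of Nolan & Pollard (1987). Mason, Nadaraya & Sokhadze (2010) later derived consistency and a clt for plug-in estimators of integral functionals from McDiarmid's inequality, but we know of no second proof of the uniform in bandwidth theorem.

Our purpose is to prove that theorem, under its original hypotheses, from one observation. After a negligible smoothing, the Fourier transforms of the rescaled kernels are all dominated by a single function $w$, and both $\|w\|_1$ and $\|w\|_2^2$ are $o(\sqrt n)$. The second order terms of the estimator are then bounded by integrals in which the bandwidth no longer appears, and it only remains to take expectations.

Bounding the supremum of a kernel estimator through the empirical characteristic function is an idea of Parzen (1962). It was taken up by Bierens (1983) and, for data dependent bandwidths, by Andrews (1995). The use of Plancherel's identity for the integrated squared error is also classical (Watson & Leadbetter (1963)). Shen, Han & Witten (2020) combine Fourier inversion with mollification to bound V-statistics with a fixed kernel. We add two devices. One is a cubic expression in the empirical characteristic function, which controls the squared error *at the sample points*. The other is a smoothing below the smallest spacing of the sample, which accommodates every kernel of bounded variation, continuous or not. The Taylor expansion, the treatment of the bias and of the empirical distribution function, and estimate (16) below follow Giné & Mason (2008).

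Section 2 contains the Fourier bounds and Section 3 the theorem. Besides basic Fourier analysis and the ordinary clt, we use two textbook facts. Let $X,X_1,X_2,\dots$ be i.i.d. $F$, and write $P\rho=E\rho(X)$ and $P_n\rho=n^{-1}\sum_{i=1}^n\rho(X_i)$. The first fact is Kolmogorov's bound $\|F_n-F\|_\infty=O_p(n^{-1/2})$ for the empirical distribution function $F_n$. The second is the inequality of Hoeffding (1963): for a real measurable $\rho$ with $|\rho|\le M$,

$$\Pr\{\sqrt n\,|(P_n-P)\rho|>\varepsilon\}\le2\exp\big(-\varepsilon^2/(2M^2)\big).\tag{2}$$

Throughout, $C$ denotes a finite constant that may change from line to line but does not depend on $n$ or on the bandwidths. Probabilities and expectations involving uncountable suprema are outer ones.

## 2 Fourier bounds for kernel estimators

In this section we assume only that $f$ is bounded. Put

$$e_u(x)=e^{\mathrm iux}\quad\text{and}\quad\psi_n(u)=(P_n-P)e_u .$$

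**Proposition 1** *Let $w\ge0$ be a nonrandom function in $L_1(\mathbb R)\cap L_2(\mathbb R)$, and let $q$ be bounded and measurable. Let $g$ range over the real functions of the form*

$$g(x)=\int_{\mathbb R}c(u)e^{\mathrm iux}\,du,\quad\text{where }|c|\le w|\psi_n|\text{ a.e.}$$

*Then, with $C$ depending only on $\|f\|_\infty$ and $\|q\|_\infty$,*

$$E\sup_g\|g\|_\infty\le\frac{C\|w\|_1}{\sqrt n},\qquad E\sup_g|(P_n-P)(qg)|\le\frac{C\|w\|_1}{n},$$

$$E\sup_gP_ng^2\le\frac{C\|w\|_2^2}{n}+\frac{C\|w\|_1^2}{n^{3/2}}.$$

**Proof.** Every such $g$ satisfies

$$\begin{aligned}
\|g\|_\infty&\le\int w(u)\,|\psi_n(u)|\,du,\\
|(P_n-P)(qg)|&\le\int w(u)\,|\psi_n(u)|\,|(P_n-P)(qe_u)|\,du,\\
|(P_n-P)g^2|&\le\iint w(u)w(v)\,|\psi_n(u)\psi_n(v)\psi_n(u+v)|\,du\,dv,\\
Pg^2&\le2\pi\|f\|_\infty\int w^2(u)\,|\psi_n(u)|^2\,du .
\end{aligned}$$

The second and third lines follow from Fubini's theorem and $e_ue_v=e_{u+v}$, and the fourth from Plancherel's identity. The right sides do not depend on $g$.

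If $\rho$ is a complex measurable function with $|\rho|\le1$, expanding the fourth powers of the real and imaginary parts gives $E|(P_n-P)\rho|^4\le Cn^{-2}$. By Hölder's inequality, a product of $k\le3$ factors of the form $|(P_n-P)\rho|$ therefore has expectation at most $Cn^{-k/2}$. Now take expectations in the four lines and add the last two. q.e.d.

Fix $m\ge1$. Let $K\in L_1(\mathbb R)$ be $m-1$ times differentiable, and suppose that $L=K^{(m-1)}$ belongs to $L_2(\mathbb R)$ and has finite total variation $V$. For $t>0$ set

$$L_t(x)=t^{-m}L(x/t)\quad\text{and}\quad G_t(x)=\frac1n\sum_{j=1}^nL_t(x-X_j)-EL_t(x-X).\tag{3}$$

Thus $G_t$ is the centered kernel estimator of $F^{(m)}$ with bandwidth $t$.

**Proposition 2** *Suppose that $0<a_n\le1$, $\sqrt n\,a_n^{2m-1}\to\infty$ and $\sqrt n\,a_n^m/\log n\to\infty$. Let $q$ be bounded and measurable. Then, uniformly in $t\ge a_n$,*

$$\|G_t\|_\infty=o_p(1),\qquad(P_n-P)(qG_t)=o_p(n^{-1/2}),\qquad P_nG_t^2=o_p(n^{-1/2}).\tag{4}$$

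**Proof.** Let $\eta=n^{-3}$ and

$$g_t(x)=\frac1{2\eta}\int_{-\eta}^{\eta}G_t(x+v)\,dv .$$

Outside an event of probability at most $n^2\eta\|f\|_\infty\to0$, the points $X_1,\dots,X_n$ are more than $\eta$ apart. In that case, for any $x$ and any $|v|\le\eta$, the $n$ intervals with endpoints $x-X_j$ and $x-X_j+v$ are disjoint. Since $L_t$ has total variation $Vt^{-m}$,

$$\sum_{j=1}^n|L_t(x-X_j+v)-L_t(x-X_j)|\le Vt^{-m}.$$

Cutting the line into intervals of length $|v|$ shows likewise that $\int|L_t(y+v)-L_t(y)|\,dy\le|v|Vt^{-m}$. Hence, with probability tending to one,

$$\sup_{t\ge a_n}\|G_t-g_t\|_\infty\le Va_n^{-m}\big(n^{-1}+\eta\|f\|_\infty\big)=o(n^{-1/2}).$$

So it is enough to prove (4) with $g_t$ in place of $G_t$.

Let $\widehat L(u)=\int e^{-\mathrm iux}L(x)\,dx$, in the $L_2$ sense. Being bounded, $L$ is also the distributional derivative of order $m-1$ of $K$. Its own distributional derivative is a measure of total variation at most $V$. Therefore, almost everywhere,

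$$|\widehat L(u)|\le\min\big(\|K\|_1|u|^{m-1},\,V/|u|\big)\le\frac C{1+|u|}.$$

The continuous function $x\mapsto(2\eta)^{-1}\int_{-\eta}^\eta L_t(x+v)\,dv$ has Fourier transform

$$\ell_t(u)=t^{1-m}\,\widehat L(tu)\,\frac{\sin\eta u}{\eta u}.$$

For every $t\ge a_n$ we thus have, almost everywhere,

$$|\ell_t(u)|\le w(u):=\frac{Ca_n^{1-m}}{(1+a_n|u|)(1+\eta|u|)}.\tag{5}$$

As $w$ is integrable, Fourier inversion is valid at every point and yields

$$g_t(x)=\frac1{2\pi}\int_{\mathbb R}\ell_t(u)\,\overline{\psi_n(u)}\,e^{\mathrm iux}\,du .$$

All the $g_t$ with $t\ge a_n$ are therefore covered by Proposition 1, with the same $w$. Finally,

$$\|w\|_1\le Ca_n^{1-m}\left(\int_0^{1/\eta}\frac{du}{1+a_nu}+\int_{1/\eta}^\infty\frac{du}{a_n\eta u^2}\right)\le Ca_n^{-m}\log n=o(\sqrt n)$$

and

$$\|w\|_2^2\le Ca_n^{2-2m}\int_0^\infty\frac{du}{(1+a_nu)^2}=Ca_n^{1-2m}=o(\sqrt n).$$

Proposition 1 and Markov's inequality now give (4). q.e.d.

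## 3 The uniform in bandwidth clt

For $m=1,\dots,r$, let $K_m$ be an integrable, $m-1$ times differentiable kernel with $\int K_m=1$, and put $L_{m,t}(x)=t^{-m}K_m^{(m-1)}(x/t)$. Write

$$z(x)=\big(F(x),F^{(1)}(x),\dots,F^{(r)}(x)\big).$$

Given bandwidths $\mathbf h=(h_1,\dots,h_r)$, estimate $z(X_i)$ by the vector $\hat z_i$ with coordinates

$$\hat z_{0,i}=\frac1{n-1}\sum_{j\ne i}I\{X_j<X_i\},\qquad\hat z_{m,i}=\frac1{n-1}\sum_{j\ne i}L_{m,h_m}(X_i-X_j),\quad1\le m\le r.$$

Levit's estimator of (1) is

$$T_n(\mathbf h)=\frac1n\sum_{i=1}^n\varphi(X_i,\hat z_i).$$

To describe its linear part, let $\varphi_m(x)$, $0\le m\le r$, be the partial derivative of $\varphi(x,y_0,\dots,y_r)$ in $y_m$ at $y=z(x)$. For $1\le m\le r$ let $\chi_m=(\varphi_mf)^{(m-1)}$. Define

$$\xi_0(y)=\int_{\mathbb R}\varphi_0(x)\big(I\{y<x\}-F(x)\big)f(x)\,dx,\qquad\xi_m=(-1)^{m-1}(\chi_m-P\chi_m),\quad1\le m\le r,$$

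and

$$Y_i=\varphi(X_i,z(X_i))-T(F)+\sum_{m=0}^r\xi_m(X_i).\tag{6}$$

The $Y_i$ are i.i.d. and centered.

The hypotheses below are those of Giné & Mason (2008), with their numbering. Unless stated otherwise, each is imposed for all $m=1,\dots,r$.

**Condition I.** $\|f^{(m-1)}\|_\infty<\infty$.

**Condition II.** There are $0<\alpha\le1$ and a measurable $H\ge0$ with $EH^2(X)<\infty$ such that, with $s=2r+\alpha-1$, for all sufficiently small $t>0$ and all $x$,

$$\left|\int_{\mathbb R}f^{(m-1)}(x-tu)K_m(u)\,du-f^{(m-1)}(x)\right|\le t^sH(x).$$

(Their formulation allows a constant factor and a different $H$ for each $m$. Absorbing the constants and adding the functions gives this one.)

**Condition III.** The closure of $z(\mathbb R)$ lies in a bounded, open, convex set $D\subset\mathbb R^{r+1}$. On $D$, the map $y\mapsto\varphi(x,y)$ and its first partial derivatives are Lipschitz, with a constant independent of $x\in\operatorname{supp}(f)$.

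**Condition IV.** Each of $\varphi_0,\dots,\varphi_r$ is bounded on $\operatorname{supp}(f)$.

**Condition V.** For some $0<\beta\le1$, we have $|\chi_m(x)-\chi_m(y)|\le C|x-y|^\beta$ for all $x,y$, and $\int|u|^\beta|K_m(u)|\,du<\infty$.

**Condition VI.** $K_m^{(m-1)}$ is square integrable and has finite total variation.

**Condition VII.** For all $t>0$ and all $x$,

$$\int_{\mathbb R}L_{m,t}(x-y)f(y)\,dy=\int_{\mathbb R}f^{(m-1)}(x-tu)K_m(u)\,du,\tag{7}$$

$$\int_{\mathbb R}\varphi_m(y)L_{m,t}(y-x)f(y)\,dy=(-1)^{m-1}\int_{\mathbb R}\chi_m(x+tu)K_m(u)\,du.\tag{8}$$

**Condition VIII.** The positive sequences $h_{m,n}$ satisfy $\sqrt n\,h_{m,n}^{2r-1}/\log(1/h_{m,n})\to\infty$ and $\sqrt n\,h_{m,n}^s\to0$.

It is no harder to let the bandwidths vary over a whole interval $[a_n,b_n]$, so we begin with that statement. The theorem of Giné and Mason is Corollary 1.

**Theorem 1** *Assume Conditions I–VII, and let $0<a_n\le b_n$ satisfy*

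$$\sqrt n\,a_n^{2r-1}\to\infty,\qquad\sqrt n\,a_n^r/\log n\to\infty,\qquad\sqrt n\,b_n^s\to0.\tag{9}$$

*Then*

$$\sup_{\mathbf h\in[a_n,b_n]^r}\left|\sqrt n\,\{T_n(\mathbf h)-T(F)\}-\frac1{\sqrt n}\sum_{i=1}^nY_i\right|=o_p(1).\tag{10}$$

**Proof.** We take $n$ so large that $b_n\le n^{-1/(2s)}$ and Condition II applies to all $t\le b_n$. All $o_p$ terms below are uniform in $\mathbf h\in[a_n,b_n]^r$. Let $\Delta_{m,i}=\hat z_{m,i}-F^{(m)}(X_i)$. We shall show that, for $m=0,\dots,r$,

$$\max_{i\le n}|\Delta_{m,i}|=o_p(1),\qquad\frac1n\sum_{i=1}^n\Delta_{m,i}^2=o_p(n^{-1/2}),\tag{11}$$

and

$$\frac1n\sum_{i=1}^n\varphi_m(X_i)\Delta_{m,i}=P_n\xi_m+o_p(n^{-1/2}).\tag{12}$$

These imply the theorem. Indeed, the closure of $z(\mathbb R)$ is a compact subset of the open set $D$. So by the first part of (11), with probability tending to one, $\hat z_i\in D$ for all $i$ and $\mathbf h$. On that event, Condition III and Taylor's formula give

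$$\left|T_n(\mathbf h)-\frac1n\sum_{i=1}^n\varphi(X_i,z(X_i))-\sum_{m=0}^r\frac1n\sum_{i=1}^n\varphi_m(X_i)\Delta_{m,i}\right|\le C\sum_{m=0}^r\frac1n\sum_{i=1}^n\Delta_{m,i}^2 ,$$

and (10) follows from (6), (11) and (12).

*Step 1. Reduction to Proposition 2.* Fix $1\le m\le r$, write $t=h_m$, and let $G_t$ be as in (3) with $K=K_m$. Proposition 2 applies, by Conditions I and VI and (9).

Removing one term from an average of $n$ numbers bounded by $M$ changes it by at most $2M/n$. Together with (7) and Condition II, this gives

$$\Delta_{m,i}=G_t(X_i)+R_i,\qquad|R_i|\le\frac C{na_n^m}+b_n^sH(X_i)\le\frac{\varepsilon_n}{\sqrt n}\big(1+H(X_i)\big),\tag{13}$$

where the $\varepsilon_n$ are nonrandom and tend to zero by (9). Thus

$$\sum_{i=1}^nR_i^2\le\varepsilon_n^2P_n(1+H)^2=o_p(1).$$

In particular $\max_i|R_i|=o_p(1)$ and, by the Cauchy–Schwarz inequality, $n^{-1}\sum_i|R_i|=o_p(n^{-1/2})$.

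Now (11) follows from (13) and the first and third parts of (4). The second part of (4), with $q=\varphi_m$ on $\operatorname{supp}(f)$ and $q=0$ elsewhere, gives

$$\frac1n\sum_{i=1}^n\varphi_m(X_i)\Delta_{m,i}=P(\varphi_mG_t)+o_p(n^{-1/2}).\tag{14}$$

*Step 2. The linear term.* With $m$ as in Step 1, set for $t\ge0$

$$\omega_t(x)=\int_{\mathbb R}\{\chi_m(x+tu)-\chi_m(x)\}K_m(u)\,du .$$

By (8) and Fubini's theorem,

$$P(\varphi_mG_t)=(-1)^{m-1}(P_n-P)(\chi_m+\omega_t),\tag{15}$$

and by Condition V,

$$\|\omega_t-\omega_{t'}\|_\infty\le C|t-t'|^\beta,\qquad\omega_0=0.\tag{16}$$

(Since the left side of (8) is bounded in $x$, it also follows that $\chi_m$ is bounded, so $P\chi_m$ exists.) In view of (14) and (15), to obtain (12) we need only show that

$$\sup_{0\le t\le b_n}\sqrt n\,|(P_n-P)\omega_t|=o_p(1).$$

By (16), rounding $t$ down to a multiple of $n^{-1/\beta}$ changes $(P_n-P)\omega_t$ by at most $C/n$. There are at most $2n^{1/\beta}$ such multiples in $[0,b_n]$, and for each of them $\|\omega_t\|_\infty^2\le Cb_n^{2\beta}\le Cn^{-\beta/s}$. By (2), the probability that $\sqrt n\,|(P_n-P)\omega_t|>\varepsilon$ for at least one of them is at most

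$$4n^{1/\beta}\exp\big(-\varepsilon^2n^{\beta/s}/C\big)\to0 .$$

This proves (12) for $m\ge1$.

*Step 3. The case $m=0$.* No bandwidth is involved here. We have $\max_i|\Delta_{0,i}|\le\|F_n-F\|_\infty+1/n=O_p(n^{-1/2})$, which gives (11). Next put

$$k(x,y)=\varphi_0(x)\big(I\{y<x\}-F(x)\big)-\xi_0(y),$$

so that

$$\frac1n\sum_{i=1}^n\varphi_0(X_i)\Delta_{0,i}-P_n\xi_0=\frac1{n(n-1)}\sum_{i\ne j}k(X_i,X_j).$$

The summands are bounded by Condition IV, and $Ek(x,X)=Ek(X,y)=0$. Summands with different unordered pairs $\{i,j\}$ are therefore orthogonal, and the right side has second moment $O(n^{-2})$. This gives (12) for $m=0$. q.e.d.

**Corollary 1** (Giné & Mason (2008), Theorem 1) *Assume Conditions I–VIII and let $0<a<b<\infty$. For $\lambda\in[a,b]^r$ set*

$$\nu_n(\lambda)=\sqrt n\,\{T_n(\lambda_1h_{1,n},\dots,\lambda_rh_{r,n})-T(F)\}.$$

*Then*

$$\sup_{\lambda\in[a,b]^r}\left|\nu_n(\lambda)-\frac1{\sqrt n}\sum_{i=1}^nY_i\right|=o_p(1).\tag{17}$$

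*If also $0<\operatorname{Var}(Y_1)<\infty$, then $\nu_n$ converges in law in $\ell_\infty([a,b]^r)$, in Hoffmann-Jørgensen's sense, to the process identically equal to a $N(0,\operatorname{Var}(Y_1))$ variable $Z$.*

**Proof.** Take $a_n=a\min_mh_{m,n}$ and $b_n=b\max_mh_{m,n}$. The second half of Condition VIII gives $\sqrt n\,b_n^s\to0$, and also $\log(1/h_{m,n})\ge(\log n)/(2s)$ for large $n$. The first half then gives $\sqrt n\,a_n^{2r-1}/\log n\to\infty$. Since $r\le2r-1$ and $a_n\to0$, (9) holds, and (17) follows from Theorem 1.

Regard $S_n=n^{-1/2}\sum_{i=1}^nY_i$ and $Z$ as constant functions of $\lambda$, and let $\Phi$ be a bounded Lipschitz function on $\ell_\infty([a,b]^r)$. Then $E|\Phi(\nu_n)-\Phi(S_n)|\to0$ by (17), and $E\Phi(S_n)\to E\Phi(Z)$ by the ordinary clt. Such functions determine convergence in law (van der Vaart & Wellner (1996), Theorem 1.3.4). q.e.d.

**Remark 1.** In Corollary 1 each bandwidth varies within a fixed multiple of a given sequence, whereas (9) allows $b_n/a_n$ to grow like a power of $n$. By (10), the clt holds for any data driven vector of bandwidths that lies in $[a_n,b_n]^r$ with probability tending to one.

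**Remark 2.** If $r\ge2$, the second condition in (9) follows from the first, because eventually $\sqrt n\,a_n^r\ge n^{(r-1)/(4r-2)}$. The logarithm in Condition VIII is then unnecessary.

The same is true for $r=1$ if $K_1$ is continuous and $|\widehat K_1(u)|\le C(1+|u|)^{-1-\delta}$ for some $\delta>0$, as for the triangular, Epanechnikov and Gaussian kernels. In that case no smoothing is needed in the proof of Proposition 2. One takes $g_t=G_t$ and $w(u)=C(1+a_n|u|)^{-1-\delta}$, for which $\|w\|_1$ and $\|w\|_2^2$ are both $O(1/a_n)$.

## 4 Conclusion

We have proved the uniform in bandwidth clt for Levit's estimator under its original hypotheses, without VC classes, chaining, symmetrization or inequalities for U-processes. For the second order terms, uniformity comes from the pointwise bound (5) on Fourier transforms. For the linear term it comes from one union bound. The estimates are in probability, and we have not treated the companion law of the iterated logarithm (Giné & Mason (2008), Theorem 2).
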